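# Strong Core Kernels of Near-Optimal Size for Multiple Kernel Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A core kernel replaces the $m$ base kernel matrices of multiple kernel clustering (MKC) by much smaller matrices. The existing construction has size $\widetilde O(\varepsilon^{-2})$, and its guarantee assumes an eigengap. We determine how small the matrices can be if, like a coreset, they must preserve the objective within $\varepsilon$ for all kernel weights and every number of clusters up to $k$. The optimal size is

$$k\cdot\min\left\{\sqrt m\;\varepsilon^{-\frac{m-1}{m+1}},\ \varepsilon^{-2}\right\}.$$

This holds up to logarithmic factors when $m$ is fixed or $m\ge2\lceil\log_2(1/\varepsilon)\rceil$, and up to a factor $\varepsilon^{o(1)}$ in between. Thus two kernels can be compressed to size about $k\varepsilon^{-1/3}$, and the exponent $2$ becomes necessary only when there are about $\varepsilon^{-2}$ kernels. No eigengap is assumed, and the lower bounds apply to every construction.

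## 1. Introduction

Multiple kernel clustering learns a weighted combination of base kernels together with a clustering (Huang et al., 2012; Liu et al., 2016; Liu, 2022). Each update of the weights requires a new eigendecomposition of an $n\times n$ matrix. To avoid this cost, Liang et al. (2025) introduced the *core kernel*, a set of $s\times s$ matrices on which the weights are learned instead. Their construction samples $\widetilde O(\varepsilon^{-2})$ anchors and serves three MKC algorithms. Their analysis treats $m$ and $k$ as constants and assumes an eigengap at every weight vector.

As with coresets, the basic question is the optimal size. A coreset preserves the cost of every candidate solution (Har-Peled & Mazumdar, 2004). We ask the same of a core kernel, and call it *strong* if it preserves the objective at every weight vector. It can then be reused for any regularizer, any constraint on the weights and any smaller number of clusters.

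Two standard methods give strong core kernels. Random sampling or projection gives size $\widetilde O(k/\varepsilon^2)$. Dropping the eigenvalues below $\varepsilon/k$ from each kernel gives size $mk/\varepsilon$. We show that the better of the two is polynomially too large in two wide ranges of parameters, and we find the correct size. The table omits logarithmic factors.

| Number of kernels | Standard methods | Optimal size |
|---|---|---|
| $m=2$ | $k/\varepsilon$ | $k\,\varepsilon^{-1/3}$ |
| $m$ fixed | $k/\varepsilon$ | $k\,\varepsilon^{-(m-1)/(m+1)}$ |
| $\log(1/\varepsilon)\lesssim m\le\varepsilon^{-2}$ | $k\min\{m/\varepsilon,\varepsilon^{-2}\}$ | $k\sqrt m/\varepsilon$ |
| $m\ge\varepsilon^{-2}$ | $k/\varepsilon^2$ | $k/\varepsilon^2$ |

Section 3 states this result and its consequences for kernel weights. Section 4 presents two constructions and two matching lower bounds. All proofs are in the appendix.

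## 2. Related Work

**Basic notations and assumptions.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\langle X,Y\rangle=\operatorname{tr}X^\top Y$, and $\Delta$ for the probability simplex. For symmetric $A$, the sum of the $j$ largest eigenvalues is $S_j(A)$, and $A=A_+-A_-$ is the splitting into positive and negative parts. Positive semidefinite (PSD) matrices are padded with zeros when necessary. A scalar added to a matrix stands for a multiple of $I$. Positive constants $c,C$ are absolute, while $c_m,C_m$ depend only on $m$. Throughout, $0<\varepsilon\le1/4$ and $\ell=\lceil\log_2(1/\varepsilon)\rceil$.

*Base kernels* are PSD matrices $K_1,\dots,K_m\in\mathbb R^{n\times n}$ with $\operatorname{tr}K_p\le1$. This includes the Gram matrix of any kernel bounded by one, divided by $n$. For $w\in\mathbb R_+^m$ put

$$K_w=\sum_p w_pK_p,\qquad F_j(w)=S_j(K_w).$$

### 2.1. Multiple Kernel Clustering

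By Ky Fan's principle, $F_k(w)$ is the maximum of $\langle H,K_wH\rangle$ over $H^\top H=I_k$. After eliminating the clustering indicator $H$, the main MKC methods minimize

$$J(\gamma)=\pm F_k(\gamma^2)+\Omega(\gamma),\qquad\gamma\in\Delta,\tag{1}$$

where $\gamma^2$ is the entrywise square.

- SMKKM (Liu, 2022) has the plus sign and $\Omega=0$.
- SMKKM-KWR (Li et al., 2023) has the plus sign and $\Omega=\lambda\|\gamma-\gamma_0\|^2$.
- MKKM (Huang et al., 2012) has the minus sign and $\Omega=\sum_p\gamma_p^2\operatorname{tr}K_p$.
- MKKM-MR (Liu et al., 2016) adds $\lambda\sum_{p,q}\gamma_p\gamma_q\operatorname{tr}(K_pK_q)$ to the MKKM objective.

In each case $\Omega$ has $O(m^2)$ coefficients, which we keep unchanged. Only $F_k$ needs compression.

### 2.2. Core Kernels and Spectral Approximation

Liang et al. (2023; 2024; 2025) approximate kernel weights by sampling. For a single matrix with bounded entries, a random principal submatrix of size $\widetilde O(\varepsilon^{-2})$ approximates the normalized spectrum (Bhattacharjee et al., 2024; Swartworth & Woodruff, 2025). Spectral truncation is a standard tool for coresets (Feldman et al., 2020).

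In numerical analysis, a parameter-dependent eigenproblem is reduced by projecting onto eigenvectors computed at selected parameters (Sirković & Kressner, 2016). Manucci et al. (2024) prove uniform convergence of a greedy method of this type. Our first construction belongs to this family. Its selection rule adapts the polytope approximations of Dudley (1974) and Bronshtein & Ivanov (1975). Our second construction balances deflation against random projection, as Hutch++ does for trace estimation (Meyer et al., 2021).

The closest lower bounds are those of O'Reilly & Chandrasekaran (2023) for approximating convex functions by largest eigenvalues. They count parameters. For dense $s\times s$ matrices, such counting constrains $s^2$ rather than $s$. We instead adapt the dimension bound for decoding due to Nayak (1999), a projection inequality of Sen (2012), and the rank bound for nearly orthogonal vectors (Alon, 2003).

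## 3. Strong Core Kernel and Its Application to Kernel Weights

### 3.1. Definition and Optimal Size

Liang et al. (2025) define a core kernel through the weights returned by a given algorithm. For a single algorithm, the minimal size is degenerate. For example, if SMKKM returns positive weights $\alpha$, it returns the same weights on the matrices $I_k/\alpha_p$. The size becomes meaningful when one compression must serve many objectives.

**Definition 3.1.** PSD matrices $\widetilde K_1,\dots,\widetilde K_m\in\mathbb R^{s\times s}$ form a *$(k,\varepsilon)$-strong core kernel* of size $s$ if $\widetilde F_j(w)=S_j(\widetilde K_w)$ satisfies

$$|\widetilde F_j(w)-F_j(w)|\le\varepsilon\|w\|_1\qquad\text{for all }w\in\mathbb R_+^m\text{ and }j\le k.\tag{2}$$

Let $s^*(m,k,\varepsilon)$ be the least size that suffices for every $n$ and every set of $m$ base kernels.

**Theorem 3.2.** *Let $k\ge1$ and $m\ge2$.*

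*(i) We have*

$$c_m\,k\,(\varepsilon\ell^2)^{-\frac{m-1}{m+1}}\ \le\ s^*(m,k,\varepsilon)\ \le\ C_m\,k\,\varepsilon^{-\frac{m-1}{m+1}}\,\ell^m.$$

*(ii) If $m\ge2\ell$, then*

$$\frac{c\,k}{\ell^4}\min\left\{\frac{\sqrt m}{\varepsilon},\frac1{\varepsilon^2}\right\}\ \le\ s^*(m,k,\varepsilon)\ \le\ C\,k\min\left\{\frac{\sqrt m}{\varepsilon},\frac1{\varepsilon^2}\right\}\log m.$$

*The upper bound in (ii) holds for every $m\ge2$.*

**Corollary 3.3.** *As $\varepsilon\to0$, uniformly in $m\ge2$ and $k\ge1$,*

$$s^*(m,k,\varepsilon)=k\min\left\{\sqrt m\,\varepsilon^{-\frac{m-1}{m+1}},\varepsilon^{-2}\right\}(m/\varepsilon)^{o(1)}.$$

**Remark.** None of the logarithms involves $n$ or $k$. Theorem 3.2 follows from Theorems 4.1, 4.2 and 4.5. The corollary is proved in Section B.1.

### 3.2. Approximation of Kernel Weights

Let $\widetilde J$ be the objective (1) with $\widetilde F_k$ in place of $F_k$. The penalty $\Omega$ is arbitrary and may equal $+\infty$ on part of $\Delta$.

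**Theorem 3.4.** *For a $(k,\varepsilon)$-strong core kernel, every minimizer $\tilde\alpha$ of $\widetilde J$ satisfies $J(\tilde\alpha)\le\inf J+2\varepsilon$. If $J(\gamma)\ge J(\alpha)+\mu\|\gamma-\alpha\|^2$ on $\Delta$, with $\mu>0$, then*

$$\|\tilde\alpha-\alpha\|^2\le2\varepsilon/\mu.\tag{3}$$

*If the kernel functions take values in $[l,1]$ with $l>0$, this growth condition holds with $\mu=l^2$ for SMKKM and with $\mu=l^2+\lambda$ for SMKKM-KWR.*

**Remark.** Fix $m$ and $l$, as Liang et al. (2025) do. One core kernel of size $\widetilde O(k\eta^{-2(m-1)/(m+1)})$ then gives weight error $\eta$ for both methods and all $\lambda\ge0$ and $\gamma_0$. The exponent is $2/3$ for two kernels and is always below $2$, without an eigengap.

Conversely, the lower bounds survive if Definition 3.1 is weakened to one value of $k$ or to the weights alone.

**Theorem 3.5.** *Suppose that every set of $m$ base kernels admits PSD $s\times s$ matrices for which either*

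*(a) inequality (2) holds for $j=k$, or*

*(b) conclusion (3) holds, with the plus sign, for all $\Omega,\alpha,\mu$ satisfying the growth condition.*

*Then $s$ obeys the lower bounds of Theorem 3.2 at $(m-1,k,3\varepsilon)$ in case (a), and at $(m-2,k,18m\varepsilon)$ in case (b), whenever these parameters are admissible.*

Theorems 3.4 and 3.5 are proved in Section B.2.

## 4. Construction Method and Theoretical Analysis

### 4.1. Construction Idea

A base kernel has at most $1/\tau$ eigenvalues above $\tau$. Both constructions keep the corresponding eigenvectors and approximate the rest.

**Few kernels.** Put $d=m-1$. The small eigenvalues contribute a function of $d$ variables of height about $k\tau$. If it were convex and Lipschitz, $r^d$ supporting planes would approximate it within about $k\tau/r^2$, at a cost of $k$ eigenvectors per plane. Balancing $1/\tau=kr^d$ gives error $r^{-(d+2)}$ and size $k\varepsilon^{-d/(d+2)}$.

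This contribution is not convex, so we replace each eigenvalue $t$ by $\psi(t)=t/(t+\tau)$. The matrix $\psi(K_w)$ is bounded, and it is convex in the *reciprocal* weights $1/w_p$. Approximating its leading eigenvalues controls the small ones among the top $k$ eigenvalues of $K_w$. A short Krylov expansion controls the large ones.

**Many kernels.** Keeping the large eigenvectors costs $m/\tau$ dimensions. A random projection preserves the rest with about $k^2\tau/\varepsilon^2$ dimensions. Balancing these gives $k\sqrt m/\varepsilon$.

### 4.2. Two Constructions

**Algorithm 1** (few kernels)

1. Set $d=m-1$, $q=\lceil\log_2(4m/\varepsilon)\rceil$, $r=\lceil(5d/\varepsilon)^{1/(d+2)}\rceil$ and $\tau=1/(kr^d)$. If $n<k$, return the input.
2. Let $\mathcal U$ be the span of all eigenvectors of the $K_p$ with eigenvalue above $\tau/m$. Let $R_p$ be $K_p$ with these eigenvalues set to zero, and put $R_w=\sum_pw_pR_p$.
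3. Let $\mathcal S_1=\operatorname{span}\{R_w^ju:\ u\in\mathcal U,\ w\in\mathbb R^m,\ 0\le j<q\}$.
4. For each $w\in(2^{-q}\{1,\dots,2^q\})^m$ with $\max_pw_p=1$:
   - Choose $o$ with $w_o=1$. For $p\ne o$ write $w_p=2^{-a_p}/z_p$, with $a_p\in\{0,\dots,q-1\}$ and $z_p\in[1,2]$.
   - Let $H$ hold $k$ leading orthonormal eigenvectors of $K_w$. For $p\ne o$ put
   $$\xi_p=-\frac{\tau w_p}{kz_p}\left\langle H,(K_w+\tau)^{-1}K_p(K_w+\tau)^{-1}H\right\rangle.$$
   - Give $w$ the label $(o,a,\lceil r(z+\xi)\rceil)$.
5. Keep one $H$ for each label. Let $B$ be an orthonormal basis of the span of $\mathcal S_1$ and the columns of these matrices. Return $\widetilde K_p=B^\top K_pB$.

**Theorem 4.1.** *Algorithm 1 returns a $(k,\varepsilon)$-strong core kernel of size at most $C_mk\,\varepsilon^{-(m-1)/(m+1)}\ell^m$.*

**Algorithm 2** (many kernels)

1. If $m\le\varepsilon^{-2}$, set $\tau=\sqrt m\,\varepsilon/k$, and let $U$ be an orthonormal basis of the span of all eigenvectors of the $K_p$ with eigenvalue above $\tau$. Otherwise let $U$ be empty.
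2. Set $r=\lceil Ck\log(4m^2)\min\{\sqrt m/\varepsilon,\varepsilon^{-2}\}\rceil$. Draw $G\in\mathbb R^{n\times r}$ with independent $N(0,1/r)$ entries.
3. With $B=[\,U,\ (I-UU^\top)G\,]$, return $\widetilde K_p=B^\top K_pB$.

**Theorem 4.2.** *For large enough $C$, with probability at least $3/4$, Algorithm 2 returns a $(k,\varepsilon)$-strong core kernel of size $O(k\min\{\sqrt m/\varepsilon,\varepsilon^{-2}\}\log m)$.*

**Remark.** For kernels bounded by one, either algorithm can be run on a uniform sample of $\lceil4km^2/\varepsilon^2\rceil$ points. With probability at least $3/4$ this adds at most $\varepsilon$ to the error, and the construction cost becomes independent of $n$. The proofs, including that of this remark, are in Sections B.3 and B.4.

### 4.3. Theoretical Analysis of the Minimal Size

Call a set of base kernels *flat* if the top eigenvalue of every $K_w$ has multiplicity at least $k$. Our hard instances are flat and commute. Their core kernels need not commute, so the dimension must be deduced from eigenvalue sums alone. The next two lemmas do this for few and for many kernels.

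**Lemma 4.3.** *Let $d,b\ge1$ be integers, $R=2^b$, $X=\{-\frac{R-1}2,-\frac{R-3}2,\dots,\frac{R-1}2\}^d$, and*

$$g(z)=\max_{x\in X}\left(2\langle x,z\rangle-\|x\|^2\right)=\|z\|^2-\operatorname{dist}(z,X)^2.$$

*Let $A(z)$ be a symmetric $s\times s$ matrix, $s\ge k$, that is affine in $z$. Suppose $|S_j(A(z))-jg(z)|\le k\delta$ for all $j\le k$ and $z\in[-2R,2R]^d$. If $\delta\le(2000d^2b)^{-2}$, then $s\ge kR^d/4$.*

**Lemma 4.4.** *Let $\Lambda\ge1$ be an integer, $M\le2^\Lambda$, and $0\le\theta\le(400\Lambda^2\sqrt M)^{-1}$. Let $Z_1,\dots,Z_M$ be orthogonal projectors of rank $D$ on $\mathbb R^s$ such that*

$$\operatorname{tr}\Big(\sum_{a\in\mathcal I}Z_a-1-\theta|\mathcal I|\Big)_+\le\theta|\mathcal I|D\qquad\text{for all }\mathcal I\subseteq[M].\tag{4}$$

*Then $s\ge MD/20$.*

**Theorem 4.5.** *Both lower bounds of Theorem 3.2 hold already for flat sets of base kernels with entries bounded by $1/n$ in absolute value.*

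**Remark.** An error in a sum of $k$ eigenvalues can be concentrated in a few directions. Both lemmas allow for this, which is what yields the full factor $k$. The proofs are in Sections B.5–B.7.

## 5. Conclusion

We determined the optimal size of a strong core kernel in all three parameters, up to lower-order factors. The exponent of $1/\varepsilon$ is $1/3$ for two kernels, tends to $1$ as $m$ grows, and reaches $2$ at $m\approx\varepsilon^{-2}$.

The results are theoretical. They concern additive error and global minimizers, and do not describe the iterates of nonconvex alternating minimization. The exact logarithmic factors remain open. So does the exact exponent for fixed $m$ under the weaker requirements of Theorem 3.5.

## A. Preliminaries of Proofs

### A.1. Matrix Inequalities

We use Ky Fan's principle, Cauchy interlacing and the following standard facts.

- If $A\preceq A'$, then $\operatorname{tr}(A-t)_+\le\operatorname{tr}(A'-t)_+$.
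- For symmetric $A$, we have $\langle Z,AZ\rangle\ge-\|Z\|^2\operatorname{tr}A_-$.
- If $A\succ0$ and $B^\top B=I$, then $(B^\top AB)^{-1}\preceq B^\top A^{-1}B$.

**Lemma A.1.** *Let $A$ be symmetric of size at least $k$, with $|S_j(A)-jg|\le k\delta$ for all $j\le k$. Then $\operatorname{tr}(A-g-\delta)_+\le k\delta$.*

*Proof.* The $k$-th eigenvalue is at most $S_k(A)/k\le g+\delta$. So the trace equals $S_j(A)-j(g+\delta)$ for some $0\le j<k$. ∎

The next lemma combines the arguments of Nayak (1999) and Sen (2012).

**Lemma A.2.** *In a binary tree with $N$ leaves, let the two edges below each internal node carry complementary orthogonal projectors on $\mathbb R^s$. Let $Z$ be another orthogonal projector. For each leaf $x$, let $V_x\in\mathbb R^{s\times k}$ have orthonormal columns, and put*

$$e_x=\|(I-Z)V_x\|_F^2+\sum_{P\text{ on the path to }x}\|(I-P)V_x\|_F^2.$$

*If the average of $e_x$ is at most $k/4$, then $\operatorname{rank}Z\ge kN/4$.*

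*Proof.* Let $\Pi_x=P_t\cdots P_1Z$, where $P_1,\dots,P_t$ are the projectors from the root to $x$. By Pythagoras, $\sum_x\|\Pi_x\|_F^2=\operatorname{rank}Z$. For any orthogonal projector $P$,

$$\|V-PW\|_F^2\le\|(I-P)V\|_F^2+\|V-W\|_F^2.$$

Induction gives $\|V_x-\Pi_xV_x\|_F^2\le e_x$. The triangle inequality now yields

$$\sqrt{\operatorname{rank}Z}\ge\Big(\sum_x\|\Pi_xV_x\|_F^2\Big)^{1/2}\ge\sqrt{kN}-\sqrt{kN/4}.\qquad∎$$

### A.2. Concentration Inequalities

**Theorem A.3** (Koltchinskii & Lounici, 2017). *Let $\widehat\Sigma$ be the empirical second-moment matrix of $r$ independent $N(0,\Sigma)$ vectors. For $t\ge1$ put $v=\operatorname{tr}\Sigma+t\|\Sigma\|$. With probability at least $1-e^{-t}$,*

$$\|\widehat\Sigma-\Sigma\|\le C\left(\sqrt{\|\Sigma\|v/r}+v/r\right).$$

**Theorem A.4** (Tropp, 2012, Lemma 3.4). *Independent bounded random symmetric matrices $X_i$ satisfy*

$$\mathbb E\operatorname{tr}\exp\Big(\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{X_i}\Big).$$

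## B. Proofs of Theoretical Results

### B.1. Proof of Corollary 3.3

Fix $m_0$. For $m\le m_0$ use Theorem 3.2(i). For $m\ge2\ell$ use part (ii), noting that $\varepsilon^{-2/(m+1)}\le2$.

Now let $m_0<m<2\ell$. Since $s^*$ is nondecreasing in $m$, the lower bound (i) at $m_0$ and the upper bound (ii) give

$$k\,\varepsilon^{-1+2/(m_0+1)+o(1)}\le s^*\le k\,\varepsilon^{-1-o(1)}.$$

The claimed expression lies between the same bounds, and $m_0$ is arbitrary. ∎

### B.2. Proofs of Theorems 3.4 and 3.5

*Proof of Theorem 3.4.* Since $\|\gamma^2\|_1\le1$, the objectives $J$ and $\widetilde J$ differ by at most $\varepsilon$. This gives the first claim and (3).

Suppose all entries of the $K_p$ lie in $[l/n,1/n]$. For $w\in\Delta$, let $h\ge0$ be the unit Perron vector of $K_w$. Testing with the constant vector shows that its eigenvalue is at least $l$. Hence

$$l\le h^\top K_wh\le\|h\|_1^2/n,\qquad h^\top K_ph\ge l\|h\|_1^2/n\ge l^2\quad\text{for all }p.$$

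So $F_k(\gamma^2)$ is a maximum of forms $\sum_p\gamma_p^2\langle H,K_pH\rangle$ whose coefficients are all at least $l^2$. Therefore $J-(l^2+\lambda)\|\gamma\|^2$ is convex, with $\lambda=0$ for SMKKM. The growth condition at the minimizer follows. ∎

*Proof of Theorem 3.5.* (a) Take a flat set of $m-1$ kernels, and add $K_0=I_k/k$ on $k$ new coordinates. Fix weights $w$ on the flat set. Let $g$ be the top eigenvalue of $K_w$, and put $t=kg\le\|w\|_1$. Then $S_k(K_w+tK_0)=kg$.

PSD matrices satisfy $S_k(A+A')\ge S_j(A)+S_{k-j}(A')$, by testing on a subspace that contains both leading eigenspaces. Also $S_j(A)\ge\frac jkS_k(A)$. Hence

$$jg-\varepsilon\|w\|_1\le\widetilde F_j(w)\le kg+2\varepsilon\|w\|_1-t\,\frac{k-j}{k}(1-\varepsilon)\le jg+3\varepsilon\|w\|_1.$$

We have obtained a $(k,3\varepsilon)$-strong core kernel of the flat set, and Theorem 4.5 applies.

(b) Take any $m-1$ kernels and add $K_m=0$. Put $E(\gamma)=\widetilde F_k(\gamma^2)-F_k(\gamma^2)$. Given $\alpha\ne\beta$ in $\Delta$, choose $\Omega$ infinite outside these two points and such that $J(\beta)=J(\alpha)+3\varepsilon$. Conclusion (3), with $\mu=3\varepsilon/\|\beta-\alpha\|^2$, says that $\beta$ does not minimize $\widetilde J$. Thus $E(\alpha)-E(\beta)\le3\varepsilon$.

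At the vertex $e_m$ we have $E(e_m)\ge0$, so $\min E\ge-3\varepsilon$. Subadditivity of $S_k$ gives

$$\max E-3\varepsilon\le E\Big(\frac{e_1+e_m}2\Big)\le\frac{E(e_1)+E(e_m)}4\le\frac{\max E}2.$$

So $|E|\le6\varepsilon$. By homogeneity,

$$|\widetilde F_k(w)-F_k(w)|\le6\varepsilon\Big(\sum_p\sqrt{w_p}\Big)^2\le6m\varepsilon\|w\|_1.$$

Now apply (a) to the first $m-1$ kernels. ∎

### B.3. Proof of Theorem 4.1

**Size.** We have $\dim\mathcal U\le m^2/\tau$. There are at most $q^m$ monomials in $w$ of degree below $q$, so $\dim\mathcal S_1\le m^2q^mkr^d$.

Since $w_pK_p\preceq K_w$ and $\tau t/(t+\tau)^2\le1/4$, each $\xi_p$ lies in $[-1/4,0]$. Hence there are at most $m(2qr)^d$ labels, each contributing $k$ vectors. This gives the stated size.

For the error, first fix a grid point $w$ from step 4. Let $\lambda_j$ and $\tilde\lambda_j$, $j\le k$, be the leading eigenvalues of $K_w$ and $\widetilde K_w$. Interlacing gives $\tilde\lambda_j\le\lambda_j$.

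**Large eigenvalues.** Let $K_wV=V\Sigma$, where $V^\top V=I$ and the diagonal matrix $\Sigma$ holds all eigenvalues that are at least $2\tau$. Iterating $V=R_wV\Sigma^{-1}+(K_w-R_w)V\Sigma^{-1}$ gives

$$V-R_w^qV\Sigma^{-q}=\sum_{j<q}R_w^j(K_w-R_w)V\Sigma^{-j-1}.$$

The columns on the right lie in $\mathcal S_1$. Since $\|R_w\|\le\tau$, we get $\|(I-BB^\top)V\|\le2^{-q}$.

Now $\widetilde K_w\succeq B^\top V\Sigma V^\top B$. The nonzero eigenvalues of the latter matrix are those of

$$\Sigma^{1/2}V^\top BB^\top V\Sigma^{1/2}\succeq(1-4^{-q})\Sigma.$$

Therefore

$$\sum_{j\le k:\ \lambda_j\ge2\tau}(\lambda_j-\tilde\lambda_j)\le4^{-q}\operatorname{tr}K_w\le\varepsilon/16.\tag{5}$$

**Small eigenvalues.** Fix the part $(o,a)$ of the label. For $y\in(0,\infty)^d$, let $w(y)$ have coordinates $w_o=1$ and $w_p=2^{-a_p}/y_p$. For any vector $v$ and positive weights, the minimum-norm formula gives

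$$v^\top(K_w+\tau)^{-1}v=\min\Big\{\frac{\|u_0\|^2}\tau+\sum_p\frac{\|u_p\|^2}{w_p}:\ u_0+\sum_pK_p^{1/2}u_p=v\Big\}.$$

At $w=w(y)$ this is a minimum of affine functions of $y$, so it is concave. Since $\psi(K)=I-\tau(K+\tau)^{-1}$, the function

$$\phi_H(y)=\frac1k\langle H,\psi(K_{w(y)})H\rangle$$

is convex for every $H$.

Let $(z,H,\xi)$ be the data of $w$. Differentiation shows that $\xi=\nabla\phi_H(z)$. Let $(z',H',\xi')$ be the data of the representative of its label. Convexity and the optimality of $H'$ at $z'$ give

$$\phi_{H'}(z)\ge\phi_{H'}(z')+\langle\xi',z-z'\rangle,\qquad\phi_{H'}(z')\ge\phi_H(z')\ge\phi_H(z)+\langle\xi,z'-z\rangle.$$

Because the labels agree,

$$\phi_H(z)-\phi_{H'}(z)\le\langle\xi-\xi',z-z'\rangle\le\tfrac14\|(z+\xi)-(z'+\xi')\|^2\le\frac d{4r^2}.$$

The third fact in Section A.1 gives $\psi(\widetilde K_w)\succeq B^\top\psi(K_w)B$. The columns of $H'$ lie in the range of $B$, so $\sum_{j\le k}\psi(\tilde\lambda_j)\ge k\phi_{H'}(z)$. Consequently

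$$\sum_{j\le k}\big(\psi(\lambda_j)-\psi(\tilde\lambda_j)\big)\le\frac{kd}{4r^2}.$$

All terms are nonnegative, and $\psi'\ge1/(9\tau)$ on $[0,2\tau]$. Hence

$$\sum_{j\le k:\ \lambda_j<2\tau}(\lambda_j-\tilde\lambda_j)\le\frac{9d}{4r^{d+2}}\le\frac{9\varepsilon}{20}.\tag{6}$$

**All weights.** By homogeneity, assume $\max_pw_p=1$. Round each coordinate up to a positive multiple of $2^{-q}$. This does not decrease $F_k$, and it increases $\widetilde F_k$ by at most $m2^{-q}\le\varepsilon/4$. With (5) and (6) we obtain $F_k(w)-\widetilde F_k(w)\le\varepsilon\le\varepsilon\|w\|_1$. Finally, interlacing gives $0\le F_j-\widetilde F_j\le F_k-\widetilde F_k$ for $j\le k$. ∎

### B.4. Proof of Theorem 4.2

When $U$ is not empty, it has at most $m/\tau=k\sqrt m/\varepsilon$ columns. This gives the size bound.

Let $w\in\Delta$, $P=I-UU^\top$, and $Y=[\sqrt{w_1}K_1^{1/2},\dots,\sqrt{w_m}K_m^{1/2}]$. The nonzero eigenvalues of $K_w$ and $\widetilde K_w$ are those of $Y^\top Y$ and $Y^\top BB^\top Y$. The difference $E_w$ of these two matrices has blocks $\sqrt{w_pw_q}\,E_{pq}$, where

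$$E_{pq}=K_p^{1/2}P(GG^\top-I)PK_q^{1/2}.$$

Cauchy–Schwarz gives $\|E_w\|\le\max_{p,q}\|E_{pq}\|$, and clearly $\|E_w\|_F\le\max_{p,q}\|E_{pq}\|_F$. So for all $w\in\Delta$ and $j\le k$,

$$|\widetilde F_j(w)-F_j(w)|\le\min\Big\{k\max_{p,q}\|E_{pq}\|,\ \sqrt k\max_{p,q}\|E_{pq}\|_F\Big\}.\tag{7}$$

Put $t=\log(4m^2)$. By a union bound, it suffices to control each block with failure probability $e^{-t}$.

Suppose $m\le\varepsilon^{-2}$, so that $\tau\le1$. Apply Theorem A.3 to $(K_p^{1/2}Pg,K_q^{1/2}Pg)$, where $g$ is standard Gaussian. Its covariance has trace at most $2$ and norm $\|P(K_p+K_q)P\|\le2\tau$. For our choice of $r$,

$$\|E_{pq}\|\le C'\big(\sqrt{\tau t/r}+t/r\big)\le\varepsilon/k.$$

Suppose $m>\varepsilon^{-2}$. We use the moment argument of Kane & Nelson (2014). Let $x_i$ and $y_j$ be the columns of $K_p^{1/2}$ and $K_q^{1/2}$. The $(i,j)$ entry of $E_{pq}$ is a centered average of $r$ copies of $\langle g,x_i\rangle\langle g,y_j\rangle$. Since $t\le r$, Bernstein's inequality bounds its $L^{2t}$ norm by $C'\|x_i\|\|y_j\|\sqrt{t/r}$. By Minkowski's inequality, $\|E_{pq}\|_F^2$ has $L^t$ norm at most $C'^2t/r$. By Markov's inequality, $\|E_{pq}\|_F^2\le eC'^2t/r\le\varepsilon^2/k$ except with probability $e^{-t}$. ∎

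**Preliminary sampling.** Let $\varphi_p$ be feature maps of norm at most one. The nonzero spectrum of $K_w$ is that of the matrix with blocks $\sqrt{w_pw_q}\,\frac1n\sum_i\varphi_p(x_i)\varphi_q(x_i)^\top$. Replacing these averages by averages over $n_0$ independent uniform points creates errors with $\mathbb E\|E_{pq}\|_F^2\le1/n_0$. With probability at least $3/4$, all these squared errors are at most $4m^2/n_0$. The argument for (7) then proves the remark after Theorem 4.2.

### B.5. Proof of Lemma 4.3

Put $L(z)=\|z\|^2+\delta-A(z)$ and $\nu=2k\delta$. For $x\in X$, let $V_x$ hold $k$ leading orthonormal eigenvectors of $A(x)$. Lemma A.1 and the hypothesis for $j=k$ give

$$\operatorname{tr}\big(L(z)-\operatorname{dist}(z,X)^2\big)_-\le\nu\quad(z\in[-2R,2R]^d),\qquad\langle V_x,L(x)V_x\rangle\le\nu.\tag{8}$$

In particular, $\operatorname{tr}L(z)_-\le\nu$.

**Step 1: on $V_x$, the matrix $L(y)$ measures the squared distance from $y$ to $x$.** Let $x\in X$, $y\in[-R/2,R/2]^d$, $\rho=\|y-x\|$ and $t\ge\max\{1,\rho^2\}$. Write $V=V_x$. We claim that

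$$U:=V-(\rho^2+t)(L(y)_++t)^{-1}V\quad\text{satisfies}\quad\|U\|_F^2\le90\nu.\tag{9}$$

Write $y=x+\rho e$ with $\|e\|=1$. The matrix $E(u)=L(x+ue)-u^2$ is affine in $u$. Since $\operatorname{dist}(x\pm e/2,X)=1/2$, the matrices $E^\pm=E(\pm\frac12)$ have negative parts of trace at most $\nu$.

We have $U=(L(y)_++t)^{-1}(L(y)_+-\rho^2)V$, so $\|U\|\le1$. Moreover,

$$\eta:=\langle U,(L(y)_++t)U\rangle=\langle U,(L(y)_+-\rho^2)V\rangle\le\langle U,E(\rho)V\rangle+\nu.\tag{10}$$

Since $E(0)=2E(\rho)-E(2\rho)=2(L(y)+\rho^2)-L(2y-x)$, we also have

$$\langle U,E(0)U\rangle\le2\eta+\nu.\tag{11}$$

Put $\beta=\rho+\frac12$, $\beta'=\rho-\frac12$ and $\alpha=1/(4\beta^2)\le1$. Then $E(\rho)=\beta E^+-\beta'E^-$ and $E^++E^-=2E(0)$. Evaluate the quadratic form of $E^+$ at $V-\alpha\beta U$, and that of $E^-$ at $V+\alpha\beta'U$. Both test matrices have norm at most $3/2$. Adding the results gives

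$$-\tfrac92\nu\le2\langle V,E(0)V\rangle-2\alpha\langle U,E(\rho)V\rangle+\alpha^2\big(\beta^2\langle U,E^+U\rangle+\beta'^2\langle U,E^-U\rangle\big).$$

We have $\beta'^2\le\beta^2$ and $\langle U,E^-U\rangle+\nu\ge0$. So the last term is at most $\frac\alpha4(2\langle U,E(0)U\rangle+\nu)$. Substituting (8), (10) and (11),

$$-\tfrac92\nu\le2\nu-2\alpha(\eta-\nu)+\tfrac\alpha4(4\eta+3\nu).$$

Hence $\alpha\eta\le10\nu$, and $t\|U\|_F^2\le\eta\le40\beta^2\nu\le90t\nu$. This proves (9).

**Step 2: binary search for $x$.** Split $X$ recursively into boxes, always halving a longest side. The resulting tree has depth $db$. Consider a box with center $c$ that is split in direction $p$, along which it has $h$ grid points. Put $y^\pm=c\pm\frac h2e_p$ and $t=dh^2$. Every $x$ in the box has $\|x-y^\pm\|^2\le t$. Define

$$T=t(L(y^+)_++t)^{-1}-t(L(y^-)_++t)^{-1},\qquad\vartheta_x=\frac t{\|x-y^+\|^2+t}-\frac t{\|x-y^-\|^2+t}.$$

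By (9), $\|(T-\vartheta_x)V_x\|_F^2\le360\nu$. Also $\|x-y^-\|^2-\|x-y^+\|^2=2h(x_p-c_p)$. Thus $\vartheta_x$ has the sign of $x_p-c_p$, and $|\vartheta_x|\ge u/(2dh)$ with $u=|x_p-c_p|$.

Assign the spectral projectors of $T$ for $[0,\infty)$ and $(-\infty,0)$ to the upper and lower halves of the box. If $P$ is assigned to the half containing $x$, then

$$\|(I-P)V_x\|_F^2\le\min\{k,360\nu/\vartheta_x^2\}\le kf(u),$$

where $f(u)=\min\{1,\zeta^2h^2/u^2\}$ and $\zeta=54d\sqrt\delta$.

For uniform $x$ in the box, $u$ is uniform on the $h/2$ values $\frac12,\frac32,\dots,\frac{h-1}2$. As $f$ is nonincreasing, its sum over these values is at most $2\int_0^\infty f=4\zeta h$. So each level of the tree contributes average error at most $8\zeta k$. The total is at most $432d^2b\sqrt\delta\,k<k/4$. Lemma A.2 with $Z=I$ completes the proof. ∎

### B.6. Proof of Lemma 4.4

Condition (4) is preserved when the ranges of the $Z_a$ are shrunk. For any such shrunken family, keeping the original value of $D$, put

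$$H_a=\sum_{a'\ne a}Z_aZ_{a'}Z_a,\qquad\omega=\frac1{MD}\sum_a\operatorname{tr}H_a\le M.$$

**Claim.** It is impossible that $\omega>4$ and $\|H_a\|\le4\Lambda\omega$ for all $a$.

**The claim implies the lemma.** While $\omega>4$, remove from every $Z_a$ the eigenvectors of $H_a$ with eigenvalue above $2\Lambda\omega$. One round removes at most $MD/(2\Lambda)$ dimensions in total. Afterwards, $\|H_a\|\le2\Lambda\omega_{\rm old}$ for every $a$. By the claim, the new $\omega$ is at most $\max\{4,\omega_{\rm old}/2\}$.

After at most $\Lambda$ rounds we have $\omega\le4$, and $P=\sum_aZ_a$ has trace at least $MD/2$. Also $\operatorname{tr}P^2=\operatorname{tr}P+MD\omega\le5MD$. Therefore

$$s\ge(\operatorname{tr}P)^2/\operatorname{tr}P^2\ge MD/20.$$

**Proof of the claim.** Suppose both conditions hold. We find many principal angles of similar size, and combine them over a random set $\mathcal I$ to violate (4).

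The quantity $\operatorname{tr}Z_aZ_{a'}$ is the sum of the squared cosines of the principal angles between the two ranges. Put $c_*=\sqrt{\omega/(2M)}>\sqrt{2/M}$. Cosines at most $c_*$ contribute at most $M^2Dc_*^2=MD\omega/2$ to $\sum_a\operatorname{tr}H_a$. The others lie in the $\Lambda$ intervals $(2^ic_*,2^{i+1}c_*]$, $0\le i<\Lambda$. So for some $c\in[c_*,1)$, the number $N$ of cosines in $(c,2c]$, counted over unordered pairs, satisfies

$$N\ge\frac{MD\omega}{16\Lambda c^2}.$$

For each of these cosines, take its principal unit vectors $u\in\operatorname{range}Z_a$ and $u'\in\operatorname{range}Z_{a'}$. Let $E_{aa'}$ be the projector onto the span of the vectors $u$ belonging to the pair $(a,a')$. Then $c^2E_{aa'}\preceq Z_aZ_{a'}Z_a$, so

$$\Big\|\sum_{a'\ne a}E_{aa'}\Big\|\le4\Lambda\omega/c^2.\tag{12}$$

Put $T=c/c_*\in[1,\sqrt M]$. Include each index in $\mathcal I$ independently with probability $\pi=T/M$. On $\bigoplus_{a\in\mathcal I}\operatorname{range}Z_a$, let $G$ be the operator with quadratic form $\|\sum_av_a\|^2$. It has the same nonzero eigenvalues as $\sum_{a\in\mathcal I}Z_a$. Hence $\Xi=(G-1-\theta|\mathcal I|)_+$ has trace at most $\theta|\mathcal I|D$ and norm at most $M$.

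For each selected cosine whose two indices lie in $\mathcal I$, put $y=(u\oplus u')/\sqrt2$. Then $\langle y,(G-1)y\rangle=\langle u,u'\rangle>c$. Let $Y=\sum yy^\top$. Then

$$\mathbb E\operatorname{tr}Y=\pi^2N\ge\frac D{8\Lambda},\qquad\mathbb E\big[|\mathcal I|\operatorname{tr}Y\big]\le(T+2)\,\mathbb E\operatorname{tr}Y\le3T\,\mathbb E\operatorname{tr}Y.$$

Moreover, $Y\preceq W:=\bigoplus_{a\in\mathcal I}W_a$, where $W_a=\sum_{a'\in\mathcal I\setminus\{a\}}E_{aa'}$.

If $\chi$ is Bernoulli with mean $\pi$ and $E$ is a projector, then $\log\mathbb Ee^{\chi E}\preceq2\pi E$. Also $\pi\omega/c^2=2/T\le2$. So Theorem A.4 and (12) give $\mathbb E\operatorname{tr}e^{W_a}\le De^{16\Lambda}$, with the trace taken on the range of $Z_a$. It follows that

$$\mathbb E\operatorname{tr}(W-22\Lambda)_+\le MDe^{-6\Lambda}.$$

Since $G-1\preceq\theta|\mathcal I|+\Xi$,

$$c\operatorname{tr}Y\le\theta|\mathcal I|\operatorname{tr}Y+\langle\Xi,W\rangle\le\theta|\mathcal I|\operatorname{tr}Y+22\Lambda\theta|\mathcal I|D+M\operatorname{tr}(W-22\Lambda)_+.$$

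Take expectations and divide by $TD$. Using $c_*-3\theta\ge M^{-1/2}$, we obtain

$$\frac1{8\Lambda\sqrt M}\le22\Lambda\theta+M^2e^{-6\Lambda}.$$

Multiplying by $\Lambda\sqrt M$ gives $\frac18\le\frac{22}{400}+\Lambda2^{5\Lambda/2}e^{-6\Lambda}<0.08$, a contradiction. ∎

### B.7. Proof of Theorem 4.5

First let every $K_p$ equal $I_k/k$. A strong core kernel of size $s<k$ satisfies $1-\varepsilon\le\widetilde F_k=\widetilde F_s\le s/k+\varepsilon$ on $\Delta$. So the worst-case size is at least $k/2$. We may therefore pad core kernels to size at least $k$, at the cost of a factor two. The bound $k/2$ also covers the cases in which the parameters below cannot be chosen, because the claimed bounds are then $O_m(k)$ and $O(k)$, respectively.

**1) Few kernels.** Put $d=m-1$. Let $R=2^b$, $b\ge1$, be largest with

$$\delta:=14dR^{d+2}\varepsilon\le(2000d^2\ell)^{-2}.$$

Then $b\le\ell$. Take $X$ and $g$ from Lemma 4.3, and put $a_x(z)=2\langle x,z\rangle-\|x\|^2$.

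The simplex with vertices $z^{(m)}=(-2R,\dots,-2R)$ and $z^{(p)}=z^{(m)}+4dRe_p$, $p\le d$, contains $[-2R,2R]^d$. Let $w(z)\in\Delta$ be the barycentric coordinates of $z$. At each vertex, $|a_x|\le\Gamma:=7dR^2$.

Put $n=kR^d$. Let $K_p$ be diagonal, with $k$ copies of $(\Gamma+a_x(z^{(p)}))/(2\Gamma n)$ for each $x\in X$. This set is flat, its entries lie in $[0,1/n]$, and

$$F_j(w(z))=\frac{j(\Gamma+g(z))}{2\Gamma n}\qquad(j\le k).$$

For any strong core kernel, $A(z)=2\Gamma n\widetilde K_{w(z)}-\Gamma$ satisfies the hypotheses of Lemma 4.3, since $2\Gamma n\varepsilon=k\delta$. Hence

$$s\ge kR^d/4\ge c_mk(\varepsilon\ell^2)^{-d/(d+2)}.$$

**2) Many kernels.** Put $Q=(2^{18}\ell^2\varepsilon)^{-1}$, and assume $Q\ge4$. Let $M$ be the largest power of two not exceeding $\min\{m/(2\ell),Q^2/16\}$. Let $b$ be largest with $2^b\le Q/\sqrt M$, and put $\delta=2^b\varepsilon$. Then

$$2\le b\le\ell,\qquad2bM\le m,\qquad\delta\le(2^{18}\ell^2\sqrt M)^{-1}.$$

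Index the coordinates by $[M]\times\{\pm1\}^b\times[k]$, and put $\tau=1/(k2^b)$. For $a\in[M]$ and $t\in[b]$, let $K_{a,t,\pm}$ be $\tau$ times the coordinate projector onto

$$\{a\}\times\{\sigma:\sigma_t=\pm1\}\times[k].$$

Add zero kernels to reach $m$. This set is flat, and each nonzero kernel has trace $1/2$. Conjugating the first index by a normalized Hadamard matrix preserves all spectra and bounds all entries by $\tau/M=1/n$.

Given a strong core kernel, put $A_{a,t,\pm}=\widetilde K_{a,t,\pm}/\tau$, and let $A_w$ be the corresponding weighted sum. Whenever $K_w$ has top eigenvalue $\tau$, inequality (2) and Lemma A.1 give

$$|S_k(A_w)-k|\le k\delta\|w\|_1,\qquad\operatorname{tr}(A_w-1-\delta\|w\|_1)_+\le k\delta\|w\|_1.\tag{13}$$

*Each index $a$ requires a large subspace.* Fix $a$. For $\sigma\in\{\pm1\}^b$, let $V_\sigma$ hold $k$ leading orthonormal eigenvectors of $\frac1b\sum_tA_{a,t,\sigma_t}$. By (13),

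$$\frac1b\sum_t\langle V_\sigma,A_{a,t,\sigma_t}V_\sigma\rangle\ge k(1-\delta).\tag{14}$$

Put $B_t=A_{a,t,+}+A_{a,t,-}$ and $T_t=A_{a,t,+}-A_{a,t,-}$. Let $P_{t,+}$ and $P_{t,-}$ be the spectral projectors of $T_t$ for $[0,\infty)$ and $(-\infty,0)$. Comparing eigenvalues shows that

$$\sigma_tT_t\preceq1+2\delta-P_{t,-\sigma_t}+(\sigma_tT_t-1-2\delta)_+.$$

Since $\sigma_tT_t\preceq B_t$, the last term has trace at most $2k\delta$ by (13). Also $\sigma_tT_t=2A_{a,t,\sigma_t}-B_t$ and $\langle V_\sigma,B_tV_\sigma\rangle\le k(1+2\delta)$. With (14), this gives

$$\sum_t\|P_{t,-\sigma_t}V_\sigma\|_F^2\le bk(1+4\delta)-bk(1-4\delta)=8bk\delta\le k/8.$$

Let $A_a=\frac1b\sum_tB_t$, and let $Z_a$ be its spectral projector for $[1-40\delta,\infty)$. Then

$$A_a\preceq1+2\delta-40\delta(I-Z_a)+(A_a-1-2\delta)_+.$$

By (13), (14) and the positivity of the core matrices,

$$k(1-\delta)\le\langle V_\sigma,A_aV_\sigma\rangle\le k(1+4\delta)-40\delta\|(I-Z_a)V_\sigma\|_F^2.$$

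Thus $\|(I-Z_a)V_\sigma\|_F^2\le k/8$. Apply Lemma A.2 with $Z=Z_a$ and the projectors $P_{t,\pm}$ at level $t$. It gives $\operatorname{rank}Z_a\ge D:=k2^{b-2}\ge k$. Shrink $Z_a$ to rank exactly $D$.

*The subspaces are nearly orthogonal.* We have $Z_a\preceq A_a/(1-40\delta)$ and $1/(1-40\delta)\le1+80\delta\le2$. For nonempty $\mathcal I$, inequality (13) applies to $\sum_{a\in\mathcal I}A_a$ with $\|w\|_1=2|\mathcal I|$. Hence

$$\operatorname{tr}\Big(\sum_{a\in\mathcal I}Z_a-1-84\delta|\mathcal I|\Big)_+\le4k\delta|\mathcal I|.$$

Lemma 4.4 therefore applies with $\theta=84\delta$ and $\Lambda=2\ell$, because $M\le2^{2\ell}$ and $84\cdot1600\le2^{18}$. We conclude that

$$s\ge\frac{Mk2^b}{80}\ge\frac{kQ\sqrt M}{160}\ge\frac{c\,k}{\ell^4}\min\left\{\frac{\sqrt m}\varepsilon,\frac1{\varepsilon^2}\right\}.\qquad∎$$
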